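# Canonical Polyadic Decomposition at the Uniqueness Bound: Exact Linear Algebra Algorithms of Bounded Depth Need Exponential Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We study the cost of computing the Canonical Polyadic Decomposition (CPD)

$$\mathcal T=\sum_{r=1}^R\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r\in\mathbb K^{I_1\times I_2\times I_3},\tag{1}$$

in which $I_1,I_2\geqslant3$, $R\leqslant I_3$, and the factors are generic. The mode-3 slices then span the same space as the matrices $\mathbf a_r\mathbf b_r^T$. If

$$R\leqslant(I_1-1)(I_2-1),\tag{2}$$

this space contains no other rank-1 matrices up to scale [7, Theorem 4.6.14], and the CPD is unique. For larger $R$ it does contain others. We call (2) the *uniqueness bound*.

De Lathauwer [1] reached this bound for $(3\times7\times12)$ tensors with linear equations and an Eigenvalue Decomposition (EVD), and proposed to relax the conditions further by enlarging the matrices. We show that at the uniqueness bound exponential size is unavoidable, however the matrices are built.

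**Contributions:**

- An unconditional lower bound for exact algorithms that work in stages of linear systems, EVDs and Singular Value Decompositions (SVDs). It applies already to the computation of one matrix $\mathbf a_r\mathbf b_r^T$ on a set of factors of positive measure.
- For $I_1=I_2=n$ and $R=(n-1)^2\leqslant I_3$, a bounded number of stages requires size $2^{\Omega(n)}$, and size $2^{O(n)}$ suffices. Polynomial size requires $\Omega(n/\log n)$ stages.
- A bounded number of stages of polynomial size remains impossible for $R=(n-1)^2-o(n/\log n)$.
- The main tool, a Bertini-type theorem for towers of algebraic functions. Its bound is polynomial in the length of the tower, although the degree of the tower may be exponential.

The lower bound does not concern iterative methods or total sequential running time.

**Preceding work.** The basic algorithm is that of [2]. It has polynomial size, and it is proved to work generically for $R\leqslant\frac14(I_1-1)(I_2-1)$ [5] and for $R\leqslant\frac12(I_1-1)(I_2-2)$ [6]. Higher ranks are treated with larger matrices in [1, 3, 4].

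The published negative results that we know are of a different kind. NP-hardness [8] concerns worst-case tensors. The limits in [6] and [9] concern one algorithm and rank-additive flattenings, respectively. The bound in [10] concerns low-degree polynomial estimators for random tensors.

Our proof borrows three ideas. The Hodge index theorem controls how a curve can split in a covering, as in Nori [11]. Reducibility can be detected by linear equations on differential forms, as in Ruppert [12]. A hypersurface of high multiplicity can be traded for one of low degree, by the Waldschmidt–Skoda theorem [13].

## 2 Algebraic schemes

A *scheme* of depth $t\geqslant1$ and width $s\geqslant2$ takes the entries of $\mathcal T$ as inputs. In each of $t$ rounds it introduces at most $s$ new values. Each new value $y$ is subject to an equation

$$p_0y^k+p_1y^{k-1}+\dots+p_k=0,\qquad1\leqslant k\leqslant s.\tag{3}$$

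Here the $p_i$ are arbitrary complex polynomials of degree at most $s$ in the inputs and the values of earlier rounds.

A *run* is a solution of all equations (3) in which every $p_0$ is nonzero. Certain values are designated as the entries of output vectors $\hat{\mathbf a}$ and $\hat{\mathbf b}$. The scheme *succeeds* on the factor matrices $(\mathbf A,\mathbf B,\mathbf C)$ if, in some run, $\hat{\mathbf a}\hat{\mathbf b}^T$ is a nonzero multiple of some $\mathbf a_r\mathbf b_r^T$. Thus choosing the right roots costs nothing.

**Theorem 1** *Let $R=(I_1-1)(I_2-1)-e$, with $e\geqslant0$ and $1\leqslant R\leqslant I_3$. Put*

$$h=e+2,\qquad k_1=\Big\lfloor\frac{I_1-1}{2h}\Big\rfloor,\qquad k_2=\Big\lfloor\frac{I_2-2}{2h}\Big\rfloor,\qquad\Lambda=\binom{k_1+k_2}{k_1}.$$

*If a scheme of depth $t$ and width $s$ succeeds on a Zariski dense set of factor matrices, then*

$$h\,(2s)^{4t+8}\geqslant\Lambda.\tag{4}$$

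The proof occupies Sections 3–5. For $I_1=I_2=n$ we have $\Lambda\geqslant2^{k_2}$, so that

$$(4t+8)\log_2(2s)\geqslant\Big\lfloor\frac{n-2}{2e+4}\Big\rfloor-\log_2(e+2).$$

Together with the next remark, this gives the lower bounds announced in Section 1.

*Remark 1.* By a stage of size $M$ we mean at most $M$ exact operations on previously available matrices of order at most $M$. Allowed operations are sums, products, determinants, linear systems, null spaces, pseudo-inverses, QR factorizations, (generalized) EVDs and SVDs. Bases that are not unique are chosen by pivoting or at random.

Once ranks and pivots are fixed, a stage takes $O(1)$ rounds of width $M^{O(1)}$. Indeed, Cramer's rule gives solutions and null vectors, characteristic polynomials give eigenvalues, and Gram determinants and square roots give orthonormal bases.

Suppose that such a procedure succeeds with positive probability on a set of factors of positive Lebesgue measure. Its random numbers can be fixed by Fubini's theorem. Branching selects one of countably many schemes, so one scheme succeeds on a set of positive measure. That set is Zariski dense.

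Complex conjugation is handled by carrying a conjugate copy of the scheme, which doubles the width. For $\mathbb K=\mathbb C$, the pairs formed by the factors and their conjugates are Zariski dense in the product space. Success is a constructible condition, so the conjugate inputs can be fixed at general constant values.

*Example 1.* Two simpler arguments fail to prove Theorem 1. Galois theory gives no exponential obstruction, because the $R$ terms are unique and their Galois group is only $S_R$. A lower bound on the degree of equations does not suffice either. The hypersurface

$$\pm\sqrt{z_1}\pm\dots\pm\sqrt{z_s}=0$$

has degree $2^{s-2}$, yet membership is verified in depth 2 and width $s$. We therefore look at the lines on such a hypersurface instead of its degree.

## 3 Lines in towers

Let $h\geqslant2$ and $z=(u,v)\in\mathbb C\times\mathbb C^h$. For $\xi=(\alpha,\beta)\in\mathbb C^{2h}$, define the line

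$$L_\xi=\{(u,\beta-\alpha u)\mid u\in\mathbb C\}.$$

Let $F_0=\mathbb C(z)$, with algebraic closure $\bar F$. We say that $f\in\bar F$ has *growth $D$* if

$$f^k+c_1f^{k-1}+\dots+c_k=0\quad\text{for some }c_i\in\mathbb C[z]\text{ with }\deg c_i\leqslant iD.$$

Equivalently, all branches of $f$ are bounded by a constant times $(1+\|z\|)^D$. Growth bounds are preserved by sums and algebraic conjugation, and they add under products. An element of $F_0$ of growth $D$ is a polynomial of degree at most $D$.

**Theorem 2** *Let $q,s,D$ be positive integers. For $1\leqslant j\leqslant q$, let $F_j=F_{j-1}(\lambda_j)$, where $[F_j:F_{j-1}]\leqslant s$ and $\lambda_j$ has growth $D$. Let $f\in F_q$ be nonzero, of growth $D$. Then the set of $\xi$ for which the norm $N_{F_q/F_0}(f)$ vanishes on $L_\xi$ lies on a hypersurface of degree at most $630\,h\,q^3s^3D^2$.*

We first set up notation. Let $\mu_j$ be the minimal polynomial of $\lambda_j$ over $F_{j-1}$, of degree $s_j$. Put $V_0=\mathbb C^{1+h}$ and

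$$V_j=\{(y,x)\in V_{j-1}\times\mathbb C\mid\mu_j(y,x)=0,\ \mu_j'(y,x)\neq0\},$$

where the prime denotes $\partial/\partial x$. By induction, $V_j$ is a smooth irreducible affine variety with function field $F_j$, and the projection $\pi:V_j\to V_0$ is étale. Elements of $F_j$ that are integral over $\mathbb C[z]$ are regular on $V_j$. In particular the coefficients of $\mu_{j+1}$ are regular, so the definition makes sense.

For a fixed level $j$ write

$$g=s_1\cdots s_j,\qquad\delta=\mu_1'(\lambda_1)\cdots\mu_j'(\lambda_j),\qquad G=qsD.$$

The $g$ monomials $\lambda^\kappa$ with $0\leqslant\kappa_i<s_i$ form a basis of $F_j$ over $F_0$. These monomials and $\delta$ have growth $G$.

Call a point of $V_0$ *full* if it has $g$ preimages in $V_j$. This is a Zariski open condition. Over a full point, trace and norm are the sum and product over the fiber. Moreover, the $\lambda^\kappa$ form a basis of the functions on the fiber, by repeated Lagrange interpolation.

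Let $C_\xi=\pi^{-1}(L_\xi)\subset V_j$, a smooth affine curve. Call $\xi$ *$j$-regular* if $L_\xi$ contains a full point, and *$j$-good* if in addition $C_\xi$ is irreducible. Every $\xi$ is $0$-good.

**Lemma 1** *Let $w\in F_j$ be nonzero, of growth $k$. The $j$-good $\xi$ for which $w$ has infinitely many zeros on $C_\xi$ lie on a hypersurface of degree at most $k+G$.*

*Proof.* Some trace $\operatorname{Tr}(w\lambda^\kappa)$ is a nonzero polynomial, of degree at most $k+G$. For the $\xi$ in question, $w$ vanishes on all of $C_\xi$, so this polynomial vanishes on $L_\xi$. Substitute $v=\beta-\alpha u$ and take a nonzero coefficient with respect to $u$. ∎

The next lemma says that when $C_\xi$ first splits, its Euler characteristic $\chi$ jumps by an amount proportional to the degree of the whole tower.

**Lemma 2** *Suppose that $\xi$ is $(j-1)$-good and $j$-regular, but not $j$-good. Then there is a $j$-regular $\xi'$ such that*

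$$\chi(C_\xi)\geqslant\chi(C_{\xi'})+\frac g{2s}.$$

*Proof.* Let the components of $C_\xi$ have degrees $\theta_ig$ over $L_\xi$, so that $\sum\theta_i=1$. Each component dominates the irreducible curve at level $j-1$, so $\theta_i\geqslant1/s$. There are at least two components. Hence

$$\sum\theta_i^2\leqslant\max\theta_i\leqslant1-1/s.\tag{5}$$

*Reduction to a surface.* Change coordinates so that $L_\xi=\{v=0\}$. The planes containing $L_\xi$ form a projective space with function field $k=\mathbb C(v_2/v_1,\dots,v_h/v_1)$. Power series expansion at a point of $C_\xi$ with $u=u_0$ embeds $F_j$ in $k((u-u_0))((v_1))$. Therefore $k$ is algebraically closed in $F_j$. It follows that $S^\circ=\pi^{-1}(\Pi)$ is irreducible for a general plane $\Pi\supset L_\xi$.

Let $S$ be the normalization of the projective plane $\bar\Pi$ in the function field of $S^\circ$. It is finite of degree $g$ over $\bar\Pi$ and contains $S^\circ$ as an affine open set. The complement $Z=S\setminus S^\circ$ thus has pure dimension one. No component of $Z$ lies over $\bar L_\xi$, because $\xi$ is $j$-regular.

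Choose a general line $L_{\xi'}\subset\Pi$ close to $L_\xi$. Then $\xi'$ is $j$-regular. Let $\bar C,\bar C'\subset S$ be the pullbacks of the two projective lines. The curve $\bar C'$ is smooth and avoids the singular points of $S$. The curve $\bar C$ is reduced, being a generically reduced Cartier divisor on a normal surface.

Let $\tilde C$ be the normalization of $\bar C$, and let $\sigma$ be the length of $\mathcal O_{\tilde C}/\mathcal O_{\bar C}$. Since $\bar C$ and $\bar C'$ are linearly equivalent, they have the same arithmetic genus. This gives

$$\chi(\tilde C)-\chi(\bar C')=2\sigma.\tag{6}$$

*Lower bound for $\sigma$.* Work on the minimal resolution of $S$, with canonical class $K$. The pullback $H$ of $\bar L_\xi$ equals $\sum\hat C_i+E$, where the $\hat C_i$ are the strict transforms of the components and $E$ is effective and exceptional. Minimality gives $K\cdot E\geqslant0$.

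We have $H^2=g$ and $H\cdot\hat C_i=\theta_ig$. The Hodge index inequality $H^2\,\hat C_i^2\leqslant(H\cdot\hat C_i)^2$ gives $\hat C_i^2\leqslant\theta_i^2g$. By adjunction,

$$-\chi(\bar C')=H^2+K\cdot H,\qquad-\chi(\tilde C)\leqslant\sum_i(\hat C_i^2+K\cdot\hat C_i).$$

Subtracting and using (5)–(6), we obtain

$$2\sigma\geqslant g-g\sum\theta_i^2+K\cdot E\geqslant g/s.$$

*Punctures.* Let $b=|\bar C\cap Z|$. A point of $\bar C$ with $r$ branches contributes at least $r-1$ to $\sigma$. Hence $C_\xi$ is $\tilde C$ with at most $b+\sigma$ points removed. Each point of $\bar C\cap Z$ is an isolated intersection with a branch of $Z$, so it persists when the line moves slightly. Hence $C_{\xi'}$ is $\bar C'$ with at least $b$ points removed. By (6), $\chi(C_\xi)-\chi(C_{\xi'})\geqslant\sigma\geqslant g/(2s)$. ∎

We now express the Euler characteristic as the dimension of a null space.

**Lemma 3** *There is a matrix $\mathbf Q(\xi)$ with at most $13gG$ columns, whose entries are polynomials of degree at most $12G$, such that for every $j$-regular $\xi$,*

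$$\dim\ker\mathbf Q(\xi)=\chi(C_\xi)+g(4G+1).\tag{7}$$

*Proof.* Let $\mathsf M_k$ be the complex span of the $u^i\lambda^\kappa$ with $0\leqslant i\leqslant k$. It has dimension $g(k+1)$ and restricts injectively to $C=C_\xi$.

*Interpolation.* We claim that, for a regular function $w$ on $C$,

$$|w|\leqslant\text{const}\cdot(1+|u|)^k\quad\Longrightarrow\quad\delta w\in\mathsf M_{k+G}|_C.\tag{8}$$

Write $\mu_j(x)/(x-\lambda_j)=\sum_lb_lx^l$. The $b_l$ have growth $sD$. Lagrange's formula reads

$$\mu_j'(\lambda_j)\,w=\sum_l\operatorname{tr}(wb_l)\,\lambda_j^l,$$

where $\operatorname{tr}$ sums over the fibers of the map to the curve at level $j-1$. These traces are rational functions bounded by $\text{const}\cdot(1+|u|)^{k+sD}$, so they are regular. Repeating the argument down to level $0$ gives (8).

*Zeros of $\delta$.* The different of a simple extension divides the derivative of any monic integral equation for its generator, and differents multiply in towers. Therefore $\delta$ vanishes to order at least $\epsilon-1$ at a place of ramification index $\epsilon$. This applies to the places of $F_j$ over prime divisors of $V_0$, and to the places of $C$ with $u$ finite.

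Furthermore, $\delta$ vanishes at every puncture of $C$ with $u$ finite. Otherwise the limits of $\lambda_1,\dots,\lambda_j$ there would define a point of $V_j$. At such a puncture we thus have $2\operatorname{ord}\delta\geqslant\epsilon$.

*Every class in $H^1(C,\mathbb C)$ is represented in $\delta^{-3}\mathsf M_{4G}\,du$.* Consider the smooth completion of a component of $C$, of genus $p$ and degree $g'$ over the line. On it, $\delta$ has at most $Gg'$ poles and hence at most $Gg'$ zeros. The Riemann–Hurwitz formula gives $2p-2<Gg'$.

Let $P$ be the reduced divisor of punctures, and let $E$ be $G$ times the polar divisor of $u$. By Riemann–Roch,

$$H^0(\Omega^1(P+E))\,/\,dH^0(\mathcal O(E))$$

has dimension $2p+\deg P-1$, which is the first Betti number of the component. An exact form in $H^0(\Omega^1(P+E))$ has its primitives in $H^0(\mathcal O(E))$. So these forms represent all classes.

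Such a form is $\phi\,du$, where $\phi$ has a pole of order at most $\epsilon$ at each finite puncture and is $O(|u|^G)$ at infinity. Extend $\phi$ by zero to the other components. Then $\delta^2\phi$ satisfies the hypothesis of (8) with $k=3G$, so $\delta^3\phi\in\mathsf M_{4G}|_C$.

*All primitives lie in $\delta^{-4}\mathsf M_{7G}$.* Let $dw=\delta^{-3}w_2\,du$ with $w_2\in\mathsf M_{4G}$. At every puncture, $\operatorname{ord}w\geqslant\min(0,\operatorname{ord}dw+1)$. Hence $\delta^3w$ is bounded at the finite punctures. At infinity it is $O(|\delta|^3+|uw_2|)=O(|u|^{6G})$. Now apply (8).

Consequently, the pairs $(w_1,w_2)\in\mathsf M_{7G}\times\mathsf M_{4G}$ that satisfy

$$d(\delta^{-4}w_1)=\delta^{-3}w_2\,du\quad\text{on }C\tag{9}$$

form a space of dimension $\dim H^0(C,\mathbb C)+\dim\mathsf M_{4G}-\dim H^1(C,\mathbb C)$. This is the right-hand side of (7).

*The matrix.* Let $\partial$ be a coordinate derivation and let $w\in F_j$ have growth $k$. Then $\delta\,\partial w$ has growth $k+G$. To see this, check pole orders at the places over prime divisors of $\mathbb P^{1+h}$. Over a divisor of $V_0$, the pole of $\partial w$ has order at most $\epsilon-1$ and is cancelled by $\delta$. Over the hyperplane at infinity, $\partial$ does not increase pole orders, because it is tangent to that hyperplane.

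Differentiation along $L_\xi$ is $\partial_\xi=\partial_u-\sum\alpha_i\partial_{v_i}$. Equation (9) is therefore equivalent to the vanishing on $L_\xi$ of all the traces

$$\operatorname{Tr}\big(\lambda^\kappa\,(\delta^2\partial_\xi w_1-4w_1\delta\,\partial_\xi\delta-\delta^3w_2)\big).$$

These are polynomials of degree at most $11G$ in $z$ and at most one in $\alpha$. Substitute $v=\beta-\alpha u$ and equate the coefficients of all powers of $u$ to zero. This is a linear system in $g(11G+2)\leqslant13gG$ unknowns, with coefficients of degree at most $12G$ in $\xi$. ∎

*Proof of Theorem 2.* We use the following form of the Waldschmidt–Skoda theorem [13, §7.5], which also follows from [14]. If a nonzero polynomial of degree $d$ vanishes to order at least $r>0$ on a finite subset of $\mathbb C^n$, then that subset lies on a hypersurface of degree at most $nd/r$. The statement extends to infinite subsets, since polynomials of bounded degree form a finite-dimensional space.

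Fix $j$ and take a nonzero minor of $\mathbf Q$ of maximal order. Its degree is at most $156gG^2$. At every $\xi$ as in Lemma 2, the rank of $\mathbf Q$ is at least $g/(2s)$ below its maximum, by Lemma 3. The minor vanishes there to at least that order. These $\xi$ therefore lie on a hypersurface of degree at most

$$2h\cdot156gG^2\cdot\frac{2s}g=624\,hsG^2.$$

The possibly exponential number $g$ has cancelled.

If $\xi$ is $(j-1)$-good but not $j$-regular, then the discriminant of $\mu_j$ has infinitely many zeros on the curve at level $j-1$. This discriminant has growth $sG$, so Lemma 1 gives a hypersurface of degree at most $2sG$.

Finally, if $\xi$ is $q$-good and the norm of $f$ vanishes on $L_\xi$, then $f$ has infinitely many zeros on $C_\xi$. Lemma 1 gives a hypersurface of degree at most $2G$.

The union of these hypersurfaces has degree at most $q(624hsG^2+2sG)+2G\leqslant630\,hqsG^2$. ∎

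## 4 Ruled family

We return to the notation of Theorem 1. Inequality (4) is trivial if $k_1k_2=0$, so we assume $k_1,k_2\geqslant1$. Put $m=I_1+I_2-2$.

A *frame* is a linearly independent list of complex $(I_1\times I_2)$ matrices consisting of:

- rank-1 matrices $\mathbf P_r$, $1\leqslant r\leqslant R-h-1$;
- pairs $\mathbf X_i=\mathbf x_i\mathbf f_i^T$, $\mathbf Y_i=\mathbf y_i\mathbf f_i^T$, $1\leqslant i\leqslant h$;
- one arbitrary matrix $\mathbf W$.

Frames form an irreducible variety. The span of a frame has dimension $R+h$ and codimension $m-1$. Let $\Gamma$ be the set of rank-1 matrices of the form

$$\mathbf M=\mathbf W+\sum_i(\alpha_i\mathbf X_i+\beta_i\mathbf Y_i)+\sum_r\rho_r\mathbf P_r,\tag{10}$$

and write $\xi(\mathbf M)=(\alpha,\beta)$.

**Theorem 3** *There is a nonempty set of frames, open in the Euclidean topology, for which $\Gamma$ is an irreducible curve and $\xi(\Gamma)$ lies on no hypersurface of degree less than $\Lambda$.*

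*Proof.* We use two classical facts. First, under a morphism from an irreducible variety to projective space, the preimage of a general linear subspace is irreducible if its codimension is less than the dimension of the image [15, Theorem 3.3.1]. Second, a general linear section, of nonnegative expected dimension, of a nondegenerate irreducible projective variety spans the linear subspace that cuts it out.

*Irreducibility.* Let $\mathsf L$ be the span of the $\mathbf X_i$ and $\mathbf Y_i$. Since $2h<I_1$ and $h<I_2$, there are nonzero vectors $\mathbf p,\mathbf q$ such that $\mathbf p^T\mathbf M$ and $\mathbf M\mathbf q$ vanish for $\mathbf M\in\mathsf L$. These two products determine a general rank-1 matrix up to scale. Projection from $\mathsf L$ is therefore generically injective on the $m$-dimensional projective variety of rank-1 matrices.

Let $\mathsf W\supset\mathsf L$ be a general subspace of codimension $m-1$. By the two facts, the rank-1 matrices in $\mathsf W\setminus\mathsf L$ form, up to scale, an irreducible curve that spans $\mathsf W/\mathsf L$. In particular, $\mathsf W$ is spanned by a frame. Since frames form an irreducible variety, the span of a general frame is such a general $\mathsf W$. The set $\Gamma$ is the complement of a hyperplane section of the curve, so it is an irreducible curve for general frames.

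*A curve passing near a grid.* Consider matrices $\mathbf a\mathbf b^T$ with one column fewer, where $\mathbf a=(a_0,\dots,a_{I_1-1})$ and $\mathbf b\in\mathbb C^{I_2-1}$. Divide the indices $1,\dots,I_1-1$ into $2h$ blocks of sizes $n_k\geqslant k_1$, and mark one index in each block. Write $I_2-2=\sum_{k=1}^{2h}n_k'$ with $n_k'\geqslant k_2$.

For block $k$, impose $n_k+n_k'$ equations

$$\ell(\mathbf a)\,\ell'(\mathbf b)=0.$$

Here each $\ell$ is a general linear form in $a_0$ and the variables of that block, and each $\ell'$ is a general linear form. This gives $m-1$ equations on $\mathbb P^{I_1-1}\times\mathbb P^{I_2-2}$.

In each block, set any $n_k$ of the forms $\ell$ to zero. In the remaining $I_2-2$ equations, set $\ell'$ to zero. Every such choice gives a simple solution with $a_0=1$. The marked coordinates of these solutions fill a Cartesian grid in $\mathbb C^{2h}$, with sides $\binom{n_k+n_k'}{n_k}\geqslant\Lambda$. No nonzero polynomial of degree less than $\Lambda$ vanishes on this grid. This is a full-rank condition, so it survives small displacements of the points.

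Drop one equation, and perturb the others to general bilinear equations. Their solution space $\mathsf W_0\subset\mathbb C^{I_1\times(I_2-1)}$ has dimension $(I_1-1)(I_2-2)+2$. It meets the rank-1 matrices transversally in an irreducible projective curve that spans $\mathsf W_0$. By the implicit function theorem, this curve has a point near each of the solutions above. Select these points.

A general hyperplane $\mathsf H\subset\mathsf W_0$ avoids the selected points and has a basis of rank-1 matrices. Choose $\mathbf W_0\in\mathsf W_0\setminus\mathsf H$.

*A special frame.* Let $\mathbf e_i$ be the unit vectors of $\mathbb C^{I_1}$. We take:

- $\mathbf W=[\mathbf W_0\ \ \mathbf e_0]$;
- for the $\mathbf X_i,\mathbf Y_i$, the $2h$ matrices $[\mathbf 0\ \ \mathbf e_k]$ with $k$ marked;
- for the $\mathbf P_r$, the matrices $[\mathbf 0\ \ \mathbf e_k]$ with $k\geqslant1$ unmarked, together with the rank-1 basis of $\mathsf H$ padded with a zero column.

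The number of $\mathbf P_r$ is $(I_1-1)(I_2-1)+1-2h=R-h-1$, as required. For this frame,

$$\Gamma=\{\mathbf a\,[\mathbf b^T\ \ 1]\mid a_0=1,\ \mathbf a\mathbf b^T\in\mathbf W_0+\mathsf H\},$$

and $\xi$ lists the marked coordinates of $\mathbf a$.

The selected points thus give points of $\Gamma$ whose $\xi$-values lie on no hypersurface of degree less than $\Lambda$. At these points, the affine space (10) meets the rank-1 matrices transversally. Hence they persist for all nearby frames. Intersecting this neighborhood with the set of general frames proves the theorem. ∎

Given a frame and vectors $\mathbf c_r,\mathbf c_i',\mathbf c\in\mathbb C^{I_3}$, define an affine family of tensors by

$$\mathcal T(u,v)=\sum_r\mathbf P_r\otimes\mathbf c_r+\sum_i(\mathbf X_i+u\mathbf Y_i)\otimes\mathbf c_i'+\Big(\mathbf W+\sum_iv_i\mathbf Y_i\Big)\otimes\mathbf c.$$

If $\mathbf M\in\Gamma$ and $(u,v)\in L_{\xi(\mathbf M)}$, then (10) gives

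$$\mathcal T(u,v)=\sum_r\mathbf P_r\otimes(\mathbf c_r-\rho_r\mathbf c)+\sum_i(\mathbf X_i+u\mathbf Y_i)\otimes(\mathbf c_i'-\alpha_i\mathbf c)+\mathbf M\otimes\mathbf c.\tag{11}$$

This is a sum of $R$ rank-1 terms. Let $\Sigma\subset\mathbb C^{1+h}$ be the closure of the union of the lines $L_{\xi(\mathbf M)}$, $\mathbf M\in\Gamma$. For the frames of Theorem 3, $\Sigma$ is irreducible and $\dim\Sigma\leqslant2<1+h$.

## 5 Lower bound

*Proof of Theorem 1.* We extend a successful run from $\Sigma$ to the whole family. The error of the extended run will be a nonzero algebraic function whose norm vanishes on $\Sigma$.

*Choice of the family.* For each $r$, the factors on which some run returns a nonzero multiple of $\mathbf a_r\mathbf b_r^T$ form a constructible set. One of these sets is dense. Permuting the terms does not change $\mathcal T$, so all of them are dense. Hence the scheme can return the last term on a dense Zariski open set $\mathsf U$ of factors.

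Consider all choices of a frame, the vectors $\mathbf c_r,\mathbf c_i',\mathbf c$, a point $\mathbf M\in\Gamma$ and a scalar $u$, with rank-1 matrices given by their factors. These choices form an irreducible variety, because we may choose $\mathbf M,\alpha,\beta,\rho$ freely and solve (10) for $\mathbf W$. Through (11), this variety dominates the space of factors. By Theorem 3, it also dominates the space of frames.

We can therefore fix a frame as in Theorem 3, and vectors $\mathbf c_r,\mathbf c_i',\mathbf c$, such that (11) belongs to $\mathsf U$ for some $(\mathbf M,u)$. Since $\Gamma$ is irreducible, the scheme can then return a nonzero multiple of $\mathbf M$ for general $(\mathbf M,u)\in\Gamma\times\mathbb C$.

*Extension of a run.* These successful runs form a constructible set that dominates $\Gamma\times\mathbb C$. Choose an irreducible locally closed subset that still dominates, and let $\Omega$ be the algebraic closure of its function field. We obtain a successful run over $\Omega$, and a homomorphism

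$$\varphi:\mathbb C[z]\to\Omega,\qquad(u,v)\mapsto(u,\beta-\alpha u),$$

whose kernel is the ideal of $\Sigma$. By the extension theorem for places, $\varphi$ extends to a valuation ring $\mathcal O$ of $\bar F$, with kernel the maximal ideal.

We lift the values of the run to $\mathcal O$ one at a time, using the input $\mathcal T(u,v)$. Suppose that the earlier values have been lifted. In (3), the coefficient $p_0$ is then a unit of $\mathcal O$. The polynomial therefore splits into linear factors over $\mathcal O$, and one of its roots maps to the required value. This produces a run over $\bar F$.

*Growth.* Put $D_\tau=(1+s^2)^\tau$. We claim that after round $\tau$ there is a nonzero $\nu_\tau$ in the field generated so far with the following property: $\nu_\tau$ and all products $\nu_\tau y$, with $y$ an input or a value, have growth $D_\tau$. We can take $\nu_0=1$.

For an equation (3) of the next round, each $\tilde p_i=\nu_\tau^sp_i$ has growth $sD_\tau$. The element $\lambda=\tilde p_0y$ satisfies

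$$\lambda^k+\tilde p_1\lambda^{k-1}+\tilde p_2\tilde p_0\lambda^{k-2}+\dots+\tilde p_k\tilde p_0^{\,k-1}=0,$$

so it has growth $sD_\tau$ as well. Let $\nu_{\tau+1}$ be $\nu_\tau$ times the product of the at most $s$ elements $\tilde p_0$ of this round. This proves the claim.

The elements $\lambda$ generate a tower as in Theorem 2, with $q\leqslant st$. Its top field contains all values of the run.

*The error.* Extend the frame to a basis of $\mathbb C^{I_1\times I_2}$, and expand the lifted output $\hat{\mathbf a}\hat{\mathbf b}^T$ in it. Denote the coefficients of $\mathbf W,\mathbf X_i,\mathbf Y_i$ by $\hat\omega,\hat\alpha_i,\hat\beta_i$, and those of the added basis matrices by $\hat\eta_l$. Success over $\Omega$ implies that $\varphi(\hat\omega)\neq0$ and that $\varphi$ annihilates all the residuals

$$\hat\eta_l,\qquad\hat\beta_i-u\hat\alpha_i-v_i\hat\omega.\tag{12}$$

The residuals cannot all be zero in $\bar F$. Otherwise $\hat{\mathbf a}\hat{\mathbf b}^T/\hat\omega$ would be an $\bar F$-point of $\Gamma$ whose line contains the generic point $z$. This contradicts $\dim\Sigma<1+h$.

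Let $f$ be $\nu_t^2$ times a nonzero residual. It has growth $D=3D_t$, and $\varphi(f)=0$. All conjugates of $f$ are integral over $\mathbb C[z]$, so they lie in $\mathcal O$. The norm of $f$ is therefore in the kernel of $\varphi$. Thus it vanishes on $L_\xi$ for every $\xi\in\xi(\Gamma)$.

Theorems 2 and 3 now give

$$\Lambda\leqslant5670\,h\,t^3s^6(1+s^2)^{2t}\leqslant h(2s)^{4t+8}.$$

The last step uses $s\geqslant2$, $(1+s^2)^2\leqslant\frac{25}{16}s^4$ and $t^3(25/256)^t\leqslant\frac1{10}$. ∎

## 6 Matching algorithm

The following upper bound uses the normal form method of [4]. We include the argument to show that the exponential order in Theorem 1 is correct at the uniqueness bound.

**Theorem 4** *Assume (2) and $R\leqslant I_3$, and put $N=\binom{I_1+I_2-2}{I_1-1}$. The generic CPD can be computed in a bounded number of stages, using linear systems and one EVD of order $N$. Apart from the unfolding of $\mathcal T$ and the factor $\mathbf C$, all matrices have order at most $(I_1+I_2)N$.*

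*Proof.* Take $m$ general bilinear equations that annihilate the mode-3 slices. A general system of $m$ bilinear equations has $N$ simple solutions, and these span its solution space of dimension $I_1I_2-m>R$. A general system thus arises from some CPD, and so our system is general.

Write it as $\mathbf F(\mathbf a)\mathbf b=\mathbf 0$, with $\mathbf F$ of size $m\times I_2$ and linear in $\mathbf a$. Let $\mathsf N$ be the graded $\mathbb C[\mathbf a]$-module presented by $\mathbf F^T$. Its support has the expected codimension $m-I_2+1=I_1-1$. It is therefore resolved by the Buchsbaum–Rim complex [16, §A2.6]. This resolution shows that $\mathsf N$ is Cohen–Macaulay of dimension one, with multiplicity $N$ and regularity $I_2-1$.

Multiplication by a general linear form $\ell$ is consequently an isomorphism $\mathsf N_{I_2-1}\to\mathsf N_{I_2}$ of $N$-dimensional spaces. Both spaces are cokernels of matrices of order at most $(I_1+I_2)N$.

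For a second general form $\ell'$, the operator $\ell^{-1}\ell'$ has the distinct eigenvalues $\ell'(\mathbf a)/\ell(\mathbf a)$. Its left eigenvectors are the tensors $\mathbf a^{\otimes(I_2-1)}\otimes\mathbf b$ of the $N$ solutions. By (2), exactly $R$ of the matrices $\mathbf a\mathbf b^T$ lie in the span of the slices. Keep these and solve (1) for $\mathbf C$. ∎

For $I_1=I_2=n$ we have $N\leqslant4^n$. At $R=(n-1)^2=I_3$, and for every sufficiently large fixed depth, the least possible width is therefore $2^{\Theta(n)}$.

*Remark 2.* For $I_1=I_2=n$, Theorem 1 gives no superpolynomial bound once $e$ is of order $n/\log n$ or larger. The construction in Section 4 also relies on $R\leqslant I_3$ and on lines in the variety of rank-1 matrices. It does not cover overcomplete $(n\times n\times n)$ tensors or the case $\mathbf a_r=\mathbf b_r$. Theorem 2 does not refer to tensors and may be of use in those settings.
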